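# Shuffled Best Response Sequences and Tradeoffs in Submodular Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konda, Chandan, Grimsman and Marden showed that the utility design with the best equilibrium guarantee can have efficiency zero after one round of best responses. We ask whether this collapse survives when the agents move in a uniformly random order, and show that it does not. For concave welfare rules and every design with non-increasing utility rules, one shuffled round from the null action has expected efficiency at least $0.23$ times the design's price of anarchy. For the asymptotically optimal set covering design, the guarantee rises from $0$ to at least $1/3$. If the design also pays each agent at least its marginal contribution and every round is reshuffled, the expected efficiency averaged over $k$ rounds is at least the price of anarchy minus $\sqrt{12/k}$, for any number of agents. When the agents share one action set, a constant-factor one-round bound holds in every order. The same argument gives constant representation and proportionality guarantees for sequential proportional approval voting.

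**Index Terms:** Game Theory, Utility Design, Best Response Dynamics, Random Order, Resource Allocation

## I. Introduction

A system operator can coordinate a large team by giving each agent a utility function and letting the agents optimize in turn. Such designs are usually ranked by their worst Nash equilibrium. In submodular resource allocation games of curvature $C$, the best equilibrium guarantee is $1-C/e$ [3], [4].

Equilibrium may be far off, so the first few rounds also matter. Konda et al. [1], [2] studied these rounds and reached two negative conclusions. First, no design guarantees more than $1-C/2$ at the end of any given finite round. Second, transient and asymptotic guarantees conflict. In set covering games, the design that attains $1-1/e$ in the limit guarantees nothing after the first round.

The game behind the second conclusion lines up the agents by the value of their outside options. This raises the question we study. *Can a design with good equilibria have a very poor first round if the turn order is drawn at random?*

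| Order | First round | $k$ rounds |
|---|---|---|
| Fixed [1] | $0$ | at most $1/2$, at round $k$ |
| Shuffled | at least $1/3$ | at least $1-1/e-\sqrt{12/k}$, averaged over rounds |

*Table I. Guarantees of the asymptotically optimal set covering design. Shuffled guarantees are in expectation.*

The answer is no, for every design in the class of [1]. Our main results are the following.

- Theorem 1 shows that one shuffled round attains at least $0.23$ times the design's asymptotic guarantee. Theorem 2 improves the resulting bound to $1/3$ for the asymptotically optimal set covering design.
- Theorem 3 treats designs that pay at least the marginal contribution. Under reshuffling, the expected squared shortfalls from the asymptotic guarantee sum to at most $12$ over all rounds. The optimal round-averaged guarantee therefore converges to exactly $1-C/e$.
- Theorem 4 shows that the one-round result needs no randomness when all agents have the same action set.

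Random orders have been studied for the greedy algorithm, which is the first round under the common interest design. There they improve $1/2$ slightly [8], [9]. Those analyses rely on utilities being increments of the welfare. For other designs, the utilities earned in a round can exceed the welfare by a factor of order $\log n$, where $n$ is the number of agents. This factor appears in the one-round bounds for market sharing games [7] and in convergence bounds derived from smoothness [10], [11].

Our main tool, Lemma 2, shows that the agents who move late earn only a constant multiple of the welfare. Its starting point is that an action chosen late was also available earlier. Skowron [14] used the same constraint in linear programs for sequential proportional approval voting, which he solved numerically.

## II. Model

We use the model of [1]. Each agent $i\in\{1,\dots,n\}$ has an action set $\mathcal A_i\subseteq 2^{\mathcal R}$ that contains the null action $\varnothing$, where $\mathcal R$ is a finite set of resources. Each resource has a non-decreasing concave *welfare rule* $w_r$ from a class $\mathcal W$, with $w_r(0)=0<w_r(1)$. If $|a|_r$ agents select $r$ in the joint action $a$, then
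$$\mathrm W(a)=\sum_{r\in\mathcal R}w_r(|a|_r),\qquad \mathrm{OPT}=\max_a \mathrm W(a)>0.$$

A *design* $\Gamma$ assigns to each $w\in\mathcal W$ a non-negative, non-increasing *utility rule* $u$ with $u(1)=w(1)$. Agent $i$ has utility
$$\mathrm U_i(a)=\sum_{r\in a_i}u_r(|a|_r).$$
These are the designs of [1], written in marginal form.

The *price of anarchy* $Q=Q(\mathcal W,\Gamma)$ is the infimum of $\mathrm W(a)/\mathrm{OPT}$ over all such games and their pure Nash equilibria $a$. By [1, Lemma 1], it is also the asymptotic efficiency of round-robin best responses. We write $\mathcal W_C$ for the class of rules with curvature at most $C$, meaning that $w(j)-w(j-1)\ge(1-C)w(1)$ for all $j\ge1$.

**Example 1** (Set Covering). Here $w_r(j)=v_r\min\{j,1\}$ and $u_r=v_ru$, for values $v_r>0$ and a single rule $u$ with $u(1)=1$. We denote this class by $\mathcal W_{\rm sc}$.

**Definition 1.** A design is *marginal-dominating* if $u(j)\ge w(j)-w(j-1)$ for all $w\in\mathcal W$ and $j\ge1$. Following Vetta [16], it is *valid* if in addition $ju(j)\le w(j)$.

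The common interest design $u(j)=w(j)-w(j-1)$ and the equal share design $u(j)=w(j)/j$ are both valid.

**Algorithm 1** (Shuffled Walk).

1. Start with every agent playing $\varnothing$.
2. In each round $t=1,2,\dots$, draw a fresh uniformly random order, and let each agent best respond once in that order.
3. Let $a^t$ be the joint action at the end of round $t$.

Ties may be broken by any rule that depends on the game and on past play, but not on the order of future turns. We measure performance by
$$\mathrm{Eff}^{\rm sh}(\mathcal W,\Gamma;k)=\inf\ \frac1k\sum_{t=1}^k\frac{\mathbb E\,\mathrm W(a^t)}{\mathrm{OPT}},$$
where the infimum is over games and tie-breaking rules. For $k=1$ this is the expected efficiency of one shuffled round. For larger $k$ it corresponds to stopping after a uniformly random number of rounds between $1$ and $k$.

## III. Main Results

We first fix an asymptotically optimal design $\Gamma_C$ for $\mathcal W_C$. Let $\bar w(j)=w(j)-(1-C)w(1)j$, let $B_{j,p}$ be a binomial variable with parameters $j$ and $p$, and set
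$$u(j)=\frac{(1-C)w(1)+\int_0^1e^{p-1}\,\mathbb E\big[\bar w(B_{j-1,p}+1)-\bar w(B_{j-1,p})\big]\,dp}{1-C/e}.\tag{1}$$

**Proposition 1.** *The design $\Gamma_C$ is marginal-dominating and has $Q(\mathcal W_C,\Gamma_C)=1-C/e$. The design $\Gamma_1$ is valid.*

**Remark.** Neither the value $1-C/e$ nor the design is new. Formula (1) is the potential of Filmus and Ward [12], with the curvature decomposition of Sviridenko, Vondrák and Ward [13]. On set covering games, $\Gamma_1$ is Gairing's rule [3], whose one-round guarantee in a fixed order is $0$ [1].

Our first result excludes such a collapse for all designs at once.

**Theorem 1.** *For every class $\mathcal W$ and every design $\Gamma$,*
$$\mathrm{Eff}^{\rm sh}(\mathcal W,\Gamma;1)\ \ge\ \frac{Q}{e^{1/3}(2+\ln3)}\ \ge\ 0.23\,Q.$$
*If $\Gamma$ is valid, then $\mathrm{Eff}^{\rm sh}(\mathcal W,\Gamma;1)\ge0.23$.*

In particular, $\Gamma_1$ guarantees $0.23$ after one shuffled round and $1-1/e$ at equilibrium, for all concave welfare rules. A finer argument applies at the endpoint of the Pareto frontier in [1].

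**Theorem 2.** *For set covering games, $\mathrm{Eff}^{\rm sh}(\mathcal W_{\rm sc},\Gamma_1;1)\ge1/3$.*

We next consider later rounds. The following bound does not depend on the number of agents, resources or actions.

**Theorem 3.** *Let $\Gamma$ be marginal-dominating. In every game, the shuffled walk satisfies*
$$\sum_{t=1}^\infty\mathbb E\left[\Big(Q-\frac{\mathrm W(a^t)}{\mathrm{OPT}}\Big)_+^2\right]\le12.\tag{2}$$
*Hence $\mathrm{Eff}^{\rm sh}(\mathcal W,\Gamma;k)\ge Q-\sqrt{12/k}$, and the expected number of rounds that end with efficiency below $Q-\varepsilon$ is at most $12/\varepsilon^2$.*

**Remark.** Theorem 3 does not say which rounds are the bad ones. It is therefore consistent with [1, Theorem 1], which concerns a prescribed round.

The next statement limits how far these bounds can be improved.

**Proposition 2.**

*(a) For every design and every $k$, $\mathrm{Eff}^{\rm sh}(\mathcal W_C,\Gamma;k)\le1-C/e$.*

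*(b) For every set covering design, $\mathrm{Eff}^{\rm sh}(\mathcal W_{\rm sc},\Gamma;1)\le2Q$.*

*(c) The factor multiplying $Q$ in Theorem 1 cannot be raised above $8/9$.*

Theorem 3, Proposition 1 and part (a) together give
$$\lim_{k\to\infty}\ \sup_\Gamma\ \mathrm{Eff}^{\rm sh}(\mathcal W_C,\Gamma;k)=1-C/e,$$
and the single design $\Gamma_C$ attains this limit. By part (b), the shuffled one-round guarantee of every set covering design lies between $0.23Q$ and $2Q$.

Finally, symmetry among the agents can take the place of shuffling.

**Theorem 4.** *Suppose that all agents have the same action set. For every design, one round of best responses from the null action, in any order, has efficiency at least $Q/(1+e)$. For a valid design, the efficiency is at least $1/(1+e)$.*

## IV. Illustrative Examples

### A. The Collapse Game

Consider the game used in [1] against Gairing's rule $u$. Agent $j$ chooses between a common resource of value $1$ and a private resource of value $u(j)$, with ties going to the common resource. Thus agent $j$ takes the common resource exactly when fewer than $j$ agents are already there.

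Let $V=\sum_{j\le n}u(j)$, which grows like $\log n$. In the order $1,\dots,n$, every agent takes the common resource, and the efficiency is at most $1/V$.

In a random order, agent $j$ takes the common resource only if fewer than $j$ of the agents $j+1,\dots,n$ precede it. This has probability $\min\{1,j/(n-j+1)\}$. Since $u(j)\le1/j$, the expected uncovered value is at most
$$\sum_{j=1}^n\frac1{\max\{j,\,n-j+1\}}<2.$$
So the efficiency tends to $0$ in the fixed order, while its expectation tends to $1$ in a random order.

### B. Sequential Proportional Approval Voting

This rule elects $K$ candidates one at a time. Each step adds an unelected candidate that maximizes $\sum_v1/(m_v+1)$. The sum runs over the voters who approve the candidate, and $m_v$ counts the elected candidates that $v$ approves.

To our knowledge, the best previous lower bound on its representation ratio was of order $1/\log K$ [15], and constant-factor proportionality had been verified numerically for $K\le200$ [14].

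**Corollary 1.** *For every $K$, sequential proportional approval voting has the following properties.*

*(i) The number of voters who approve some elected candidate is at least $1/(1+e)$ times the maximum over committees of size $K$.*

*(ii) If a group contains at least an $\ell/K$ fraction of the voters and has $\ell$ commonly approved candidates, then its members approve at least $\ell/e-1$ elected candidates on average.*

## V. Conclusion

A random turn order limits the conflict between first-round and asymptotic efficiency to a constant factor. For marginal-dominating designs, reshuffling also recovers the asymptotic guarantee on average over rounds, at a rate independent of the size of the game.

We have not determined the optimal constants. In particular, the shuffled one-round guarantee of Gairing's rule lies in $[1/3,\,1-1/e]$, and we do not know whether it reaches $1/2$. We also do not know whether a bound like (2) holds when one random order is reused in every round.

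## Appendix

The proofs are arranged as follows.

- (A) expresses the price of anarchy as an inequality for each resource and proves Proposition 1.
- (B) bounds the utility earned by agents who move late in the first round.
- (C), (D) and (E) prove Theorems 1, 2 and 3.
- (F) proves Theorem 4 and Corollary 1.
- (G) proves Proposition 2.

*Notation.* The *load* of a resource is the number of agents selecting it. We set $0\cdot u(0)=0$ and $F_r(m)=\sum_{j=1}^mu_r(j)$. A unilateral move changes the potential $\Phi(a)=\sum_rF_r(|a|_r)$ by the change in the mover's utility. We also define
$$h_r(m)=\sup_{z\ge0}\big[w_r(z)-zu_r(m+1)\big],\qquad \pi_r(m)=\max_{0\le j\le m}ju_r(j).$$

### A. Smoothness and Proof of Proposition 1

The following lemma is a form of the duality in [5], [6]. We include a proof that covers infinite classes of rules.

**Lemma 1.** *Consider the inequalities*
$$w(z)+\lambda\big[mu(m)-zu(m+1)\big]\le\beta w(m)\quad\text{for all }w\in\mathcal W\text{ and integers }m,z\ge0.\tag{3}$$
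*If they hold for some $\lambda>0$, then $Q\ge1/\beta$. If $Q>0$, they hold with $\beta=1/Q$ and some $\lambda\ge1$.*

*Proof.* Let $m_r$ and $z_r$ be the loads of an equilibrium and an optimum. Summing the equilibrium conditions gives $\sum_rm_ru_r(m_r)\ge\sum_rz_ru_r(m_r+1)$. Summing (3) over resources then proves the first claim.

For the second claim, let $\beta=1/Q$. Each triple $\theta=(w,m,z)$ imposes $A_\theta+\lambda B_\theta\le0$, where
$$A_\theta=w(z)-\beta w(m),\qquad B_\theta=mu(m)-zu(m+1).$$
Suppose no real $\lambda$ satisfies all these constraints. Then either some triple has $B_\theta=0<A_\theta$, or some upper bound on $\lambda$ is strictly below some lower bound. In both cases there are at most two triples, with positive weights $c_\theta$, such that $\sum c_\theta B_\theta\ge0$ and $\sum c_\theta A_\theta>0$. After perturbing and scaling, the weights are integers.

Place $n$ agents on a cycle, with $n>m+z$ for each of these triples. For each triple and each position $x$, create $c_\theta$ resources with rule $w$. Include them in the action $a_i$ for $x<i\le x+m$, and in the action $a_i'$ for $x+m<i\le x+m+z$. Then
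$$\mathrm U_i(a)-\mathrm U_i(a_i',a_{-i})=\sum c_\theta B_\theta\ge0,$$
so $a$ is an equilibrium. But $\mathrm W(a')-\beta \mathrm W(a)=n\sum c_\theta A_\theta>0$, a contradiction. Finally, $(m,z)=(0,1)$ forces $\lambda\ge1$. ∎

Our lower bounds in terms of $Q$ are trivial if $Q=0$. When proving them, we set $\beta=1/Q\ge1$ and multiply all utility rules by $\lambda$. This preserves best responses and marginal domination, and (3) then holds with $\lambda=1$. In particular,
$$h_r(m)\le\beta w_r(m),\qquad \pi_r(m)\le\beta w_r(m).\tag{4}$$
For a valid design, (4) holds without rescaling and with $1$ in place of $\beta$. The bound on $h_r$ follows from $w(z)\le w(m)+z[w(m+1)-w(m)]$.

*Proof of Proposition 1.* The function $\bar w$ is non-decreasing and concave, so (1) is non-negative and non-increasing. Substitution gives $u(1)=w(1)$.

Each increment of $\bar w$ is at most $C$ times the corresponding increment of $w$. The integral in (1) is at least $(1-1/e)[\bar w(j)-\bar w(j-1)]$. Together these facts give marginal domination.

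Fix $m$ and let $f(p)=\mathbb E\,\bar w(B_{m,p})$. Then
$$f'(p)=m\,\mathbb E[\bar w(B_{m-1,p}+1)-\bar w(B_{m-1,p})],$$
and concavity gives
$$z\,\mathbb E[\bar w(B_{m,p}+1)-\bar w(B_{m,p})]\ge\bar w(z)-f(p).$$
Since $\int_0^1e^{p-1}(f'+f)\,dp=\bar w(m)$ and $\bar w\le Cw$, we obtain
$$(1-C/e)\big[mu(m)-zu(m+1)\big]\le w(m)-w(z)+\bar w(z)/e\le w(m)-(1-C/e)w(z).$$
Lemma 1 gives $Q\ge1-C/e$. The equilibrium in Section G(a) gives the reverse inequality.

For $C=1$, we have $mu(m)=(1-1/e)^{-1}\int_0^1e^{p-1}f'(p)\,dp$. As $f'$ is non-increasing, Chebyshev's integral inequality bounds this by $f(1)=w(m)$. ∎

### B. Earnings of the Late Agents

Generate the first-round order from independent uniform arrival times $T_i\in[0,1]$. Let $m_r(s)$ be the load of $r$ just before time $s$, and let $m_r=|a^1|_r$. Let $Y_i$ be the utility of agent $i$ immediately after its move. Define
$$g(s)=\sum_i\mathbb E[Y_i\mid T_i=s],\qquad L(\tau)=\mathbb E\sum_{i:\,T_i\ge1-\tau}Y_i=\int_{1-\tau}^1g(s)\,ds.$$
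The function $g$ is a polynomial, since play depends on the times only through their order.

For $s\le T_i$, let $b_i(s)$ be the best utility available to agent $i$ against the loads $m_r(s)$. Play before time $s$ has the same distribution for every value of $T_i\ge s$. Therefore
$$\mathbb E[Y_i\mid T_i=s]=\mathbb E[b_i(s)\mid T_i\ge s].$$
The action that $i$ eventually selects is among its options at time $s$, so
$$(1-s)g(s)=\mathbb E\sum_{i:\,T_i\ge s}b_i(s)\ \ge\ \mathbb E\sum_r\big(m_r-m_r(s)\big)\,u_r\big(m_r(s)+1\big).\tag{5}$$

**Lemma 2.** *Let $P=\mathbb E\sum_r\pi_r(m_r)$. For every $\theta\in(0,1]$,*
$$L(e^{-\theta})\le\big(1+\ln(1/\theta)\big)P.$$

*Proof.* Fix a resource, loads $\ell\le m$, and $\varepsilon\in(0,1]$. For $y>0$, count the indices $j\in(\ell,m]$ with $u(j)>y$. This count is at most $\min\{m-\ell,\ \pi(m)/y\}$, and it is zero for $y\ge u(\ell+1)$. Integrate over $y$, using the first bound below $\varepsilon u(\ell+1)$ and the second above it. This gives
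$$\sum_{j=\ell+1}^mu(j)\le\varepsilon(m-\ell)u(\ell+1)+\pi(m)\ln(1/\varepsilon).$$
Take $\ell=m_r(1-\tau)$ and $m=m_r$, sum over resources, and apply (5). We obtain
$$L(\tau)\le\varepsilon\tau L'(\tau)+P\ln(1/\varepsilon).\tag{6}$$

If $P=0$, then $L=0$. If $L(e^{-\theta})\le P$, there is nothing to prove. Otherwise, for each $\tau\ge e^{-\theta}$ we may choose $\varepsilon=e^{1-L(\tau)/P}\le1$. Then (6) becomes
$$-\frac{d}{d\tau}\,e^{1-L(\tau)/P}\ge\frac1\tau.$$
Integrating from $e^{-\theta}$ to $1$ gives $e^{1-L(e^{-\theta})/P}\ge\theta$, which is the claim. ∎

We also need a lower bound on $L$. Fix a joint action $a^*$ with loads $z_r$. Let $z_r(\tau)$ count the agents with $r\in a_i^*$ and $T_i\ge1-\tau$, so $z_r(\tau)$ is binomial with parameters $z_r$ and $\tau$. Each agent could have selected $a_i^*$, and loads only increase during the first round. Hence
$$L(\tau)\ge\mathbb E\sum_rz_r(\tau)\,u_r(m_r+1).\tag{7}$$

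### C. Proof of Theorem 1

Let $a^*$ be optimal. Concavity gives $w_r(z')\ge(z'/z_r)w_r(z_r)$ for $0\le z'\le z_r$ when $z_r>0$. Thus $\mathbb E\,w_r(z_r(\tau))\ge\tau w_r(z_r)$. By (7) and the definition of $h_r$,
$$\tau\,\mathrm{OPT}\le L(\tau)+\mathbb E\sum_rh_r(m_r).$$
Take $\tau=e^{-1/3}$, and apply Lemma 2 and (4):
$$\mathrm{OPT}\le e^{1/3}(2+\ln3)\,\beta\;\mathbb E\,\mathrm W(a^1).$$
The numerical constant is less than $4.33$. For a valid design, the same calculation holds with $1$ in place of $\beta$. ∎

### D. Proof of Theorem 2

Write $u_j=u(j)$, $d_j=u_j-u_{j+1}$ and $\chi=1/(e-1)$. Formula (1) reads $u_j=\chi\int_0^1e^p(1-p)^{j-1}dp$. Hence $d_j$ is positive and decreasing, and
$$u_1=1,\qquad u_{j+1}=ju_j-\chi.\tag{8}$$
Define
$$x(s)=\min\Big\{\frac1{1-s},\frac32\Big\},\qquad \omega(s)=x(s)-1-\ln x(s).$$
For a given resource $r$, let $t_1<\dots<t_{m_r}$ be the times at which it is selected. Write $x_j=x(t_j)$ and $\omega_j=\omega(t_j)$.

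*1) Lower bound on the late earnings.* For each resource covered by an optimum, designate one agent $o$ that covers it there. At its turn, this agent values the resource at
$$v_r\Big(1-\sum_{j:\,t_j<T_o}d_j\Big).$$
Given play up to time $t_j$ and the event $T_o>t_j$, the time $T_o$ is uniform on $(t_j,1]$. The conditional probability that $T_o\ge1/3$ is therefore $\frac23x_j$. Comparing each late agent's move with its optimal action gives
$$\tfrac32L(\tfrac23)\ge\mathrm{OPT}-\mathbb E\sum_rv_r\sum_{j\le m_r}d_jx_j.\tag{9}$$

*2) Upper bound on the late earnings.* For $s<1/3$ we have $(1-s)\omega'(s)=x(s)-1$. For $s>1/3$ we have $\omega'(s)=0$ and $x(s)-1=1/2$. Using (5),
$$\begin{aligned}\tfrac32L(\tfrac23)&=3\int_0^1\big[x(s)-1-(1-s)\omega'(s)\big]g(s)\,ds\\&\le3\,\mathbb E\sum_rv_r\sum_{j\le m_r}\Big[(x_j-1)u_j-\int_0^{t_j}\omega'(s)\,u(m_r(s)+1)\,ds\Big].\end{aligned}$$
For $s\le t_j$, we have $u(m_r(s)+1)=u_j+\sum_{i<j:\,t_i\ge s}d_i$. So the inner integral equals $u_j\omega_j+\sum_{i<j}d_i\omega_i$. Combining this with (9) gives
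$$\mathrm{OPT}\le\mathbb E\sum_rv_r\sum_{j\le m_r}\big[3u_j\ln x_j-3(m_r-j)d_j\omega_j+d_jx_j\big].\tag{10}$$
The inner sum vanishes when $m_r=0$. It remains to bound it by $3$ when $m_r=m\ge1$.

*3) The contribution of one resource.* Put $D_j=u_j+(m-j)d_j$ and $y_j=(u_j+d_j/3)/D_j$. The $j$th term in (10) equals
$$d_j+3D_j\big[\ln x_j-(1-y_j)(x_j-1)\big].$$
Maximizing over each $x_j\in[1,3/2]$ bounds the inner sum by
$$S_m=\sum_{j=1}^m\big[d_j+3D_j\varphi(y_j)\big],\qquad \varphi(y)=\begin{cases}-\ln(1-y)-y,&y\le1/3,\\ \ln\frac32-\frac{1-y}2,&y\ge1/3.\end{cases}$$
Evaluating these finite sums from (8) gives the following values, to two decimals.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $S_m$ | 2.09 | 2.68 | 2.89 | 2.94 | 2.90 | 2.82 | 2.76 | 2.69 | 2.64 | 2.59 |

For $m\ge11$ we use $\varphi(y)\le\frac23y^2$. On $(0,1/3]$, the ratio $\varphi(y)/y^2$ increases to a value below $0.65$. On $[1/3,\infty)$, the quadratic $\frac23y^2-\frac y2+\frac12-\ln\frac32$ has negative discriminant.

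By (8), the sequence $(j-1)u_j=\chi-d_j$ increases, and the sequence $ju_j=\chi+u_{j+1}$ decreases. These two facts give
$$jd_j\le u_j\le(j+1)d_j.$$
In particular $D_j\ge md_j$, so
$$S_m\le1+\frac2m\sum_{j=1}^m\kappa_j,\qquad \kappa_j=\frac{(u_j+d_j/3)^2}{d_j}.$$
The values $\kappa_1,\dots,\kappa_{11}$ are at most
$$2.450,\ 1.363,\ 1.052,\ 0.912,\ 0.834,\ 0.785,\ 0.752,\ 0.728,\ 0.709,\ 0.695,\ 0.684,$$
which sum to less than $11$. For $j\ge12$,
$$\kappa_j\le(j+2)u_j\le\chi+3u_j\le\chi+3/j<1.$$
Thus $S_m\le3$ for all $m$, and (10) gives $\mathrm{OPT}\le3\,\mathbb E\,\mathrm W(a^1)$. ∎

### E. Proof of Theorem 3

Normalize $\mathrm{OPT}=1$. We show that little potential remains to be gained after the first round, and that a round starting with low welfare gains a definite amount.

**Lemma 3.** $\ \max_a\Phi(a)-\mathbb E\,\Phi(a^1)\le2\beta$.

*Proof.* Apply (7) to a maximizer $a^*$ of $\Phi$. Since $F_r(z)\le F_r(m)+zu_r(m+1)$, Lemma 2 with $\theta=1$ and (4) give
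$$\mathbb E\sum_rF_r\big(z_r(1/e)\big)\le\mathbb E\,\Phi(a^1)+L(1/e)\le\mathbb E\,\Phi(a^1)+\beta.$$
Differentiating the binomial expectation and using (4),
$$\frac d{d\tau}\mathbb E\,F_r(z_r(\tau))=\frac{\mathbb E\big[z_r(\tau)\,u_r(z_r(\tau))\big]}\tau\le\frac{\beta w_r(z_r)}\tau.$$
Integrating over $[1/e,1]$ shows that $\Phi(a^*)$ exceeds $\mathbb E\sum_rF_r(z_r(1/e))$ by at most $\beta \mathrm W(a^*)\le\beta$. ∎

**Lemma 4.** *Let the design be marginal-dominating. If $\gamma=1-\beta \mathrm W(a)>0$, then a shuffled round starting from $a$ increases $\Phi$ by at least $\gamma^2/(6\beta)$ in expectation.*

*Proof.* Let $a(q)$ be the joint action after $q$ moves. Let $\delta_q\ge0$ be the expected potential gain of move $q+1$, and put
$$\delta=\sum_{q<n}\delta_q,\qquad \gamma_q=1-\frac qn-\beta\,\mathbb E\,\mathrm W(a(q)).$$

Given the first $q$ moves, the next mover is uniform among the $n-q$ remaining agents. Let $m_r$ now denote the loads of $a(q)$, and let $z_r$ count the remaining agents that use $r$ in a fixed optimum. By (3), the improvements available to the remaining agents sum to at least
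$$\sum_r\big[z_ru_r(m_r+1)-m_ru_r(m_r)\big]\ge\sum_rw_r(z_r)-\beta \mathrm W(a(q)).$$
The remaining agents form a uniformly random set, so $\mathbb E\sum_rw_r(z_r)\ge1-q/n$. Therefore
$$\delta_q\ge\gamma_q/(n-q).\tag{11}$$

By marginal domination, a move raises the welfare by at most the mover's new utility. This is its old utility plus the potential gain. By (4), the expected old utility is at most $\beta\,\mathbb E\,\mathrm W(a(q))/(n-q)$, which is below $1/n$ when $\gamma_q>0$. In that case,
$$\gamma_{q+1}\ge\gamma_q-\frac1n-\beta\Big(\delta_q+\frac1n\Big)\ge\gamma_q-\beta\delta_q-\frac{2\beta}n.$$

Let $q^*$ be the first index with $\gamma_{q^*}\le0$. It exists because $\gamma_n\le0$. With $A=\gamma-\beta\delta$, we have $\gamma_q\ge A-2\beta q/n$ for all $q\le q^*$. If $A>0$, then $q^*/n\ge A/(2\beta)$, and (11) gives
$$\delta\ge\frac1n\sum_{q<q^*}\Big(A-\frac{2\beta q}n\Big)_+\ge\int_0^{A/(2\beta)}(A-2\beta s)\,ds=\frac{A^2}{4\beta}.$$
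For either sign of $A$, it follows that $\gamma\le\beta\delta+2\sqrt{\beta\delta}$. If $\beta\delta<\gamma^2/6$, then, as $\gamma\le1$, the right side is less than $\gamma(1/6+2/\sqrt6)<\gamma$. This is a contradiction. ∎

Apply Lemma 4 to round $t+1$, conditionally on play up to $a^t$, and sum over $t\ge1$. By Lemma 3,
$$\frac1{6\beta}\sum_{t\ge1}\mathbb E\big[(1-\beta \mathrm W(a^t))_+^2\big]\le2\beta.$$
Since $Q=1/\beta$, this is (2). The two consequences follow from the Cauchy–Schwarz and Markov inequalities. ∎

### F. Proofs of Theorem 4 and Corollary 1

Consider resource sets $a_1,\dots,a_n$ added in this order, with final loads $m_r$. Let $Y_q$ be the utility of $a_q$ when it is added. Call the sequence *greedy* if, for each $q$, no later set would have had utility above $Y_q$ at step $q$. In a greedy sequence, $Y_1\ge\dots\ge Y_n$.

**Lemma 5.** *Every greedy sequence satisfies $nY_n\le e\sum_r\pi_r(m_r)$.*

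*Proof.* Give $n$ agents independent uniform arrival times, and let the $q$th arrival select $a_q$. If $q-1$ agents arrive before time $s$, set $b_i(s)=Y_q$ for every remaining agent. With this definition (5) still holds, and so does Lemma 2. The expected number of arrivals after time $1-1/e$ is $n/e$. Hence $nY_n/e\le L(1/e)\le P$. ∎

With a common action set, the first round is a greedy sequence. Every action of an optimum, with loads $z_r$, is available to the last agent. Thus $\sum_rz_ru_r(m_r+1)\le nY_n$, and
$$\mathrm{OPT}\le\sum_r\big[h_r(m_r)+e\,\pi_r(m_r)\big].$$
Theorem 4 follows from (4). ∎

For Corollary 1, treat the $N$ voters as unit covering resources with $u(j)=1/j$, and identify each candidate with its set of supporters. The elected candidates form a greedy sequence. If they represent $M$ voters, Lemma 5 gives $Y_K\le eM/K$. Every unelected candidate $c$ therefore satisfies
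$$\sum_{v\in c}\frac1{m_v+1}\le\frac{eM}K.\tag{12}$$
So each candidate has at most $eM/K$ unrepresented supporters, and any committee of size $K$ represents at most $(1+e)M$ voters. This proves (i).

For (ii), let $S$ be the group. If its $\ell$ common candidates are all elected, the claim is immediate. Otherwise, apply (12) to an unelected one. The arithmetic–harmonic mean inequality shows that the average of $m_v+1$ over $S$ is at least $|S|K/(eN)\ge\ell/e$. ∎

### G. Proof of Proposition 2

*(a)* We use a product construction in the style of Feige [17]. The resources are the vectors $(r_0,\dots,r_n)\in\{1,\dots,n\}^{n+1}$. Each has the rule $w(j)=(1-C)j+C\min\{j,1\}$. Agent $i$ chooses between $\{r:r_0=i\}$ and $\{r:r_i=1\}$. The first actions partition the resources.

While every other agent plays its second action or $\varnothing$, the loads due to those agents do not depend on $r_0$ or $r_i$. So the two actions of agent $i$ have equal utility under every design. Break all ties toward the second action. Every round then ends at the same equilibrium, whose efficiency is
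$$\mathbb E\,w(B_{n,1/n})=1-C(1-1/n)^n.$$
Let $n\to\infty$.

*(b)* Let $X=\sup_jju(j)\ge1$. Inequality (3) holds with $\lambda=1$ and $\beta=1+X$, so $Q\ge1/(1+X)$.

Give each of $j$ agents a choice between a common unit resource and a private resource of value $u(j)$. In any order, all agents may select the common resource. The efficiency is then at most $1/(ju(j))$. Hence $\mathrm{Eff}^{\rm sh}(\mathcal W_{\rm sc},\Gamma;1)\le1/X\le2Q$, where $1/\infty=0$.

*(c)* For a positive integer $X$, let $u(j)=1$ for $j\le X$, let $u(j)=1/2$ for $X<j\le2X$, and let $u(j)=0$ otherwise. As in (b), $Q\ge1/(1+X)$.

Take four unit resources and $3X$ agents. Each agent may select $\{r_1,r_2\}$, $\{r_1,r_3\}$, $\{r_2,r_4\}$, or a private resource of value $3/2$. In any order, the first, second and third groups of $X$ movers may select these three pairs, respectively. The welfare is $4$, while $\mathrm{OPT}\ge9X/2$. The ratio of the efficiency to $Q$ is at most $8(1+X)/(9X)$, which tends to $8/9$. ∎
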